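# Semirandom Models for Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many coefficients of a linear program must be tuned to give the simplex method a long path? We show a Gaussian $m\times n$ constraint matrix to an adversary, who overwrites $p$ entries with numbers of polynomial magnitude and bit length and then chooses any real right-hand side and costs. With high probability, every monotone path of every problem obtainable in this way has length at most $\exp(O(\sqrt{n+p}\,\log^2 n))$. If $p\ge n$ and both $m$ and $n-m$ are proportional to $n$, the exponent is sharp up to the logarithmic factor. In particular, on a typical Gaussian matrix all pivot rules with the lexicographic ratio test are subexponential for all right-hand sides, costs and starting bases simultaneously. No polynomial bound of this kind holds: in proportional dimensions, Todd's random problem has, with high probability, a face that is a Klee–Minty cube of dimension $\Omega(n^{1/3})$. Finally, for an arbitrary matrix with independent random bounds and costs, monotone paths have length $n^{O(\sqrt n)}$ with high probability, provided the densities and the objective range are polynomially bounded. The square root is again sharp.

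## 1. Introduction.

Klee and Minty [16] showed that a path of improving edges can be exponentially long, and variants of their example defeat most classical pivot rules [2,3]. Kalai [12] and Matoušek, Sharir and Welzl [17] found particular randomized rules that are subexponential. A guarantee for all rules requires a bound on the longest monotone path, the height studied by Klee [15]; see also [6].

Probabilistic analysis has given polynomial bounds, both on average (Borgwardt [8], Adler and Megiddo [1]) and after perturbation (Spielman and Teng [21], Bach and Huiberts [5], Bach, Black, Huiberts and Kafer [4]). These results concern parametric rules, and they do not let the right-hand side and costs depend on the random choices. The bound of Kitahara and Mizuno [14] covers Dantzig's rule, but involves a ratio of basic variables that the right-hand side can make arbitrarily large.

Todd [23] separated the data into a Gaussian constraint matrix and two vectors $\hat x,\hat s$ that determine the right-hand side and costs. The vectors can be chosen to create any degree of degeneracy at the optimum, and in his later models some rows of the matrix are prescribed too. Todd did not analyze algorithms. He did count vertices, in connection with Liebling's suggestion that their scarcity might explain the speed of the simplex method, but the expected number is exponential. His models raise the question of how much of a problem can be prescribed before exponentially long paths appear.

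We answer this question for an adversary who prescribes the data after seeing the random matrix. There are $m$ equations in $n$ nonnegative variables, and $d:=n-m$. Section 2 defines the model and states the main theorem. Suppose the adversary controls the right-hand side, the costs and $p\ge n$ matrix entries of polynomial magnitude and bit length. In proportional dimensions, the logarithm of the longest attainable path is then $\sqrt p$, up to a factor $O(\log^2 n)$. Thus a path of length $2^{\Omega(n)}$ requires overwriting $\Omega(n^2/\log^4n)$ entries. We know of no earlier subexponential bound for a Gaussian matrix that is uniform in the right-hand side and costs.

Section 3 gives the proof. A long path forces many basic variables or reduced costs to be small in independent ways, and we show that these coincidences outnumber the adversary's parameters. Bounding the probability of slow progress by a rank is familiar from the smoothed analysis of local search [11]. We also use the critical point method of real algebraic geometry [18] and a leverage score argument from [9].

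Section 4 finds Klee–Minty cubes of dimension $\Omega(n^{1/3})$ in Todd's basic model, with no adversary. The closest result we know is the existence of exponentially ill-conditioned configurations in Gaussian polytopes, due to Rademacher and Shu [20]. Section 5 reverses the roles, taking an arbitrary matrix with random $\hat x$ and $\hat s$.

One gap remains. When the adversary controls only the right-hand side and costs, our exponents are $1/3$ from below and $1/2$ from above. Also, our lower bounds concern the worst starting vertex, not a typical one.

All the lower bounds use the following example.

**Example 1.1: the Klee–Minty cube.** Put $\xi_0=0$ and maximize $\xi_k$ subject to
$$\xi_{j-1}/3\le \xi_j\le 1-\xi_{j-1}/3,\qquad j=1,\dots,k.$$
A vertex selects one bound for each $j$. Switching the selection at $j$ improves the objective exactly when an even number of $\xi_j,\dots,\xi_k$ are at their upper bounds. Starting at $0$ and always switching the least improving index therefore visits all $2^k$ vertices, in Gray code order.

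At every vertex the nonzero slacks are at least $1/3$, and the matrix of tight constraints has an inverse of norm at most $3/2$. Every edge changes the objective by at least $3^{-k}$. Hence, for large $k$, the cube and its orientation survive a change of at most $10^{-k}$ in every coefficient, including the zeros and the objective. The same calculation applies if the right-hand sides are first moved by at most $1/100$.

## 2. Semirandom linear programming problems.

Let $0<m<n$ and consider
$$(P)\qquad \min\ c^Tx,\quad Ax=b,\quad x\ge0 .$$
A basis is an $m$-set $B$ with $A_B$ nonsingular. Write $x(B)$, $s(B)$ and $\operatorname{val}(B)$ for its basic solution, reduced costs and objective value.

A *monotone path* is a sequence of bases, each obtained from the preceding one by a single exchange, along which $\operatorname{val}$ strictly decreases. We do not require feasibility. Let $H(A)$ be the greatest length of a monotone path over all real $b$ and $c$. A run of the simplex method with the lexicographic ratio test is a monotone path for a perturbed $b$. So $H(A)$ bounds its number of pivots, degenerate ones included, for every entering rule.

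**Model A.** Let $L,M,\phi\ge1$, with $L$ an integer. Let $A^0$ have independent entries with densities at most $\phi$. An *alteration* is a matrix $A$ with entries in $[-M,M]$ that agrees with $A^0$ outside a set of at most $p$ positions, and whose entries in that set are multiples of $2^{-L}$.

**Theorem 2.1.**

(a) There is an absolute constant $C$ such that, with probability at least $1-2e^{-n}$, every alteration satisfies
$$H(A)\le (LM\phi)^C\exp\big(C\sqrt{n+p}\,\log^2n\big).$$

(b) Fix $\delta>0$. Suppose $A^0$ is standard Gaussian, $m,d\ge\delta n$, $n\le p\le mn$, $M\ge n^4$ and $L\ge2n$. With probability tending to one, there are an alteration and vectors $b,c$ for which the feasible region has a path of $2^{\lfloor\delta\sqrt p\rfloor}-1$ improving edges.

**Corollary 2.2.** In models 1 and 3 of [23], whatever the distribution of $\hat x$ and $\hat s$, the expectation of $H(A)$ is at most $\exp(O(\sqrt n\log^2n))$.

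*Proof.* The matrix of model 1 is Gaussian. By [23, eq. (7)], that of model 3 can be taken to be Gaussian apart from a row of ones. Apply (a) with $p=n$ and $M=n^4$, and use $H(A)\le2^n$ on the exceptional event. ∎

We need two deterministic lemmas. For a list of $k$ vectors, $\sigma_{\min}$ denotes the $k$th singular value of the matrix with these columns. Matrices regarded as vectors carry the Frobenius norm. We write $P_E$ and $P_E^\perp$ for the orthogonal projections onto a subspace $E$ and its complement. The first lemma is the standard maximum volume principle.

**Lemma 2.3.** Consider a finite set of vectors.

(a) Its span has a basis, chosen from the set, in which every member has coefficients in $[-1,1]$.

(b) Given $k$ and $\lambda>0$, either fewer than $k$ members span a space within distance $\lambda$ of every member, or some $k$ members have $\sigma_{\min}\ge\lambda/\sqrt k$.

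*Proof.* For (a), take a basis of greatest volume and use Cramer's rule. For (b), maximize $\operatorname{vol}(S)\lambda^{-|S|}$ over subsets of size at most $k$. If $|S|<k$, the first alternative holds. Otherwise each member of $S$ is at distance at least $\lambda$ from the span of the others. The dual basis vectors then have length at most $1/\lambda$, which gives the second alternative. ∎

Let $\Pi_B$ be the $n\times n$ matrix with $A_B^{-1}A$ in the rows $B$ and zeros elsewhere. There are two kinds of *test* at $B$. Each has a value, assumed nonzero, and two associated vectors $w,y\in\mathbb R^n$.

- The primal test of $i\in B$ has value $x_i(B)$, with $w=x(B)$ and $y=\tau/x_i(B)$. Here $\tau=\Pi_B^Te_i$ is the tableau row.
- The dual test of $j\notin B$ has value $s_j(B)$, with $w=c-s(B)$ and $y=u/s_j(B)$. Here $u=e_j-\Pi_Be_j$ is the edge direction.

If $B'=B-i+j$, the pivot formulas are $\Pi_{B'}-\Pi_B=u\tau^T/\tau_j$ and $\operatorname{val}(B')-\operatorname{val}(B)=x_is_j/\tau_j$. Hence
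$$\Pi_{B'}-\Pi_B=\big(\operatorname{val}(B')-\operatorname{val}(B)\big)\,(u/s_j)(\tau/x_i)^T. \tag{1}$$

Given a positive integer $\rho$, cut a monotone path into *segments*, ending each as soon as its basis has $2\rho$ elements outside its first basis. An incomplete piece may remain. Every piece has length $n^{O(\rho)}$, so it suffices to count segments. The *drop* of a segment is its total decrease in $\operatorname{val}$.

**Lemma 2.4.** Let a segment have drop $\varepsilon$. Give each pivot $t$ weights $\alpha_t,\beta_t>0$ with $\alpha_t\beta_t>\varepsilon\lambda^2$. Then either $\rho$ of the vectors $\alpha_t\tau/x_i$ or $\rho$ of the vectors $\beta_tu/s_j$ have $\sigma_{\min}\ge\lambda/\sqrt\rho$.

*Proof.* Otherwise Lemma 2.3(b) puts these two families within $\lambda$ of subspaces $Y$ and $X$ of dimension less than $\rho$. Let $D$ be the total change of $\Pi_B$ over the segment. Summing (1) gives $\|P_X^\perp DP_Y^\perp\|<1$, so fewer than $2\rho$ singular values of $D$ are at least one. But $D$ has an identity submatrix on the $2\rho$ indices that belong to the last basis and not to the first. ∎

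## 3. Paths for an altered random matrix.

Let $\rho$ be the least power of two with $\rho^2\ge4(n+p)$. In proving Theorem 2.1(a) we may assume $2\rho\le\min(m,d)$, since otherwise there are no segments. Thus $\rho\le n/4$.

The *matrix* of a test is $\Gamma=wy^T$. It is essentially the logarithmic gradient of the test's value. Indeed, differentiating with $b,c$ fixed gives
$$A^T\nabla_A\log|x_i|=-(\tau/x_i)\,x^T,\qquad A^T\nabla_A\log|s_j|=-(c-s)(u/s_j)^T. \tag{2}$$
By the span or $\sigma_{\min}$ of a list of tests we mean that of their matrices. All tests in a list will be of the same kind.

We shall show that no list of $\rho^2$ tests with a short description has large $\sigma_{\min}$. The tests along a path then lie near a space of low dimension. That space gives shorter descriptions of their bases, and the argument can be repeated.

### 3.1. The range of the values.

Call $\omega=(A,b,c)$ *tame* if all $|x_i(B)|$ with $i\in B$ and all $|s_j(B)|$ with $j\notin B$ lie in $(e^{-T},e^T)$, for every basis $B$.

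**Lemma 3.1.** For a suitable $T=n^{O(1)}LM\phi$, the following holds with probability at least $1-e^{-n}$. For every alteration $A$, every path that is monotone for some $b,c$ is monotone for some tame $(A,b',c')$.

*Proof.* Suppose the lexicographically leading term of a polynomial $f$ in the entries of $A^0$ has coefficient $a$ and degree $D$. Then
$$\Pr(|f|<|a|\eta^D)\le2D\phi\eta .$$
To see this, factor $f$ in its first variable, which is within $\eta$ of any given root with probability at most $2\phi\eta$. Then apply induction to the leading coefficient.

Consider the determinants of order at most $n$ whose entries are $0$, $\pm1$ or signed minors of $A$. There are $2^{O(n^3)}$ such expressions, and at most $(6M2^L)^{n^2}$ choices of altered positions and values. Each choice gives a polynomial of degree at most $n^2$ whose coefficients are multiples of $2^{-Ln^2}$. A union bound shows that, with the stated probability, all nonzero values of these determinants have modulus in $[e^{-T_0},e^{T_0}]$, where $T_0=n^{O(1)}LM\phi$.

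Perturb $b,c$ slightly so that the path stays monotone and no basic variable or nonbasic reduced cost vanishes. Monotonicity depends only on the signs of these quantities. Each $x_i(B)\det A_B$ is a linear form in $b$ whose coefficients are signed minors. Require each form to keep its sign and have modulus at least one. This defines a nonempty pointed polyhedron, and we let $b'$ be a vertex. Cramer's rule gives $\|b'\|_\infty\le e^{2T_0}$. Treat $c$ in the same way, after subtracting a vector of the row space to make it vanish on one basis. Then $T=5T_0$ suffices. ∎

### 3.2. Eliminating the adversary.

The next lemma says that each freely chosen real parameter can account for only one coincidence.

**Lemma 3.2.** Let $h<q\le r\le n^2$. Let $f_1,\dots,f_r$ be ratios of polynomials of degree $O(n)$ in $(z,\theta)\in\mathbb R^q\times\mathbb R^h$. Let $z$ have independent coordinates with densities at most $\phi$, and put $J=\partial_z(\log|f_l|)_{l\le r}$. The probability that some $\theta$ makes all denominators nonzero and satisfies
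$$e^{-T}<|f_l|<e^T\quad(l\le r),\qquad J^TJ\succ\lambda^2I$$
is at most $n^{O(r)}(2T\phi/\lambda)^{q-h}$.

*Proof.* It suffices to add the condition $\|\theta\|<R$ and prove a bound independent of $R$. Let $U$ be the resulting open set of pairs $(z,\theta)$. Write $f_l=g_l/k_l$. Let $\Phi$ be the product of all $g_l$, $k_l$ and $g_l^2-e^{\pm2T}k_l^2$, of $R^2-\|\theta\|^2$, and of $\det(J^TJ-\lambda^2I)$ with denominators cleared. This polynomial has degree $n^{O(1)}$. It is nonzero on $U$ and vanishes on the boundary of each fiber $U_z$.

Put $\psi=-\nabla_\theta\log|\Phi|$. For any $a\in\mathbb R^h$, the function $|\Phi|e^{a^T\theta}$ attains its maximum inside each nonempty fiber. Hence $\psi$ maps that fiber onto $\mathbb R^h$. If $\mu$ is the density of $z$, the area formula bounds our probability by
$$\int_{U\cap\{\psi\in[0,1]^h\}}\mu(z)\,|\det\partial_\theta\psi|\,dz\,d\theta. \tag{3}$$

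Where this determinant is nonzero, set
$$\tilde J=J-(\partial_\theta\log|f|)(\partial_\theta\psi)^{-1}\partial_z\psi .$$
The correction has rank at most $h$, so $\tilde J$ has at least $q-h$ singular values above $\lambda$. By the Cauchy–Binet formula, it has a minor of order $q-h$ with modulus at least $2^{-r}\lambda^{q-h}$. Split the domain into at most $4^r$ parts according to the rows $S$ and columns $K$ of this minor.

On one part, consider $\Xi=((\log|f_l|)_{l\in S},\,z_{K^c},\,\psi)$. The Schur complement formula gives
$$|\det D\Xi|=|\det\tilde J_{S,K}|\,|\det\partial_\theta\psi| .$$
The regular preimages of a point under $\Xi$ are nonsingular solutions of $q+h$ polynomial equations of degree $n^{O(1)}$. By Bézout's theorem there are at most $n^{O(r)}$ of them. Bound the density of $z_K$ by $\phi^{q-h}$ and apply the area formula to $\Xi$. The part contributes at most $2^rn^{O(r)}(2T\phi/\lambda)^{q-h}$ to (3). ∎

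### 3.3. Decoding a basis.

Let $F$ be a list of at most $\rho^2$ tests at $\omega$, with span $\mathcal N\subset\mathbb R^{n\times n}$. For $\eta>0$ define
$$\|V\|_\eta^2=\eta\Big\langle V,\Big(\eta I+\sum_{\Gamma\in F}\Gamma\otimes\Gamma\Big)^{-1}V\Big\rangle ,$$
where $\Gamma\otimes\Gamma$ is the operator $V\mapsto\langle\Gamma,V\rangle\Gamma$. This Euclidean norm decreases to $\operatorname{dist}(V,\mathcal N)$ as $\eta\to0$.

A *$g$-code* consists of

- sets $I,J\subset[n]$ with $|I|\le\rho$ and $|J|\le2\rho$;
- linearly independent vectors $\bar y_1,\dots,\bar y_e\in\mathbb R^I$, where $1\le e\le g$;
- a vector $\zeta\in\mathbb R^J$ and numbers $\eta,\alpha>0$.

Consider the matrices $V$ whose submatrix on the columns $I$ has the form $\sum_az_a\bar y_a^T$, with $z_a\in\mathbb R^n$ and $(z_1)_J=\zeta$. They form an affine space. Take its member of least $\|\cdot\|_\eta$, and call the corresponding $z_1$ the *output* $\hat w$. By Cramer's rule, $\hat w$ is a rational function of degree $n^{O(1)}$ in $\omega$ and the $O(g\rho)$ real parameters of the code.

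The *decoded set* is $\{i:|\hat w_i|>\alpha/2\}$ for primal tests and $\{i:|c_i-\hat w_i|\le\alpha/2\}$ for dual tests. If $w$ belongs to a test at $B$ and $\|\hat w-w\|_\infty\le\alpha/4$, the decoded set $S$ satisfies, respectively,
$$\{i:|x_i(B)|\ge\alpha\}\subseteq S\subseteq B
\qquad\text{or}\qquad
B\subseteq S\subseteq\{i:|s_i(B)|<\alpha\}. \tag{4}$$

**Lemma 3.3.** Let $\Lambda_2=n^5\Lambda_1>0$ and $k\le\rho$. Suppose $w_l,y_l\in\mathbb R^n$ and $\alpha_l>0$ satisfy $\sigma_{\min}(\alpha_1y_1,\dots,\alpha_ky_k)\ge\Lambda_2/n$. Let $E\subset[k]$ have $|E|<g$ and $k-|E|\ge\rho/2$. Suppose every $w_ly_l^T$ is within $\rho\Lambda_1$ of
$$\mathcal N+\operatorname{span}\{w_ay_a^T:a\in E\}.$$
Then for some $l\notin E$ there is a $g$-code with $\alpha=\alpha_l$ and $\|\hat w-w_l\|_\infty\le\alpha_l/4$.

*Proof.* Let $Y$ have columns $\alpha_ly_l$. Lemma 2.3(a), applied to its rows, gives a square submatrix on a row set $I$ with least singular value at least $\Lambda_2/n^2$. So there is a matrix $W$, supported on the rows $I$, such that $Y^TW$ is the identity and $\|W\|\le n^2/\Lambda_2$. Delete the columns $E$ from $W$.

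The space $\mathcal NW$ has dimension at most $\rho^2$. Apply Lemma 2.3(a) to its coordinate functionals. We obtain at most $\rho^2$ marked positions such that, throughout $\mathcal NW$, every entry is a combination of the marked entries with coefficients in $[-1,1]$. Some column $l\notin E$ contains at most $2\rho$ marks. Let $J$ be the set of their rows.

Take $\bar y_1=(y_l)_I$, followed by the vectors $(y_a)_I$ for $a\in E$, and take $\zeta=(w_l)_J$. By hypothesis the affine space has a member $V$ with $z_1=w_l$ and, for small $\eta$, with $\|V\|_\eta\le2\rho\Lambda_1$. Let $D$ be $V$ minus the minimizer. Then $\operatorname{dist}(D,\mathcal N)\le4\rho\Lambda_1$, so $DW$ is within $\epsilon:=4\rho n^2\Lambda_1/\Lambda_2$ of a member of $\mathcal NW$.

On the other hand,
$$DW=\alpha_l^{-1}(w_l-\hat w)e_l^T,$$
which vanishes at every marked position. The nearby member of $\mathcal NW$ therefore has entries of modulus at most $\rho^2\epsilon$. Hence $\|w_l-\hat w\|_\infty/\alpha_l\le(\rho^2+1)\epsilon\le1/4$. ∎

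### 3.4. Lists with short descriptions.

We use Warren's theorem [24] in the form that allows zeros [19]: $N$ real polynomials of degree at most $D$ in $v$ variables take at most $(O(ND))^v$ sign patterns. In particular,
$$\text{for fixed }\omega\text{ and }F,\text{ the 1-codes decode at most }n^{O(\rho)}\text{ sets.} \tag{5}$$

For $0\le i<\log_2\rho$, put $g_i=\rho/2^{i+1}$ and $N_i=8\rho^2/g_i$. A list of at most $\rho^2$ tests is *cheap of level $i$* at $\omega$ if there are at most $N_i$ subsets of $[n]$, called centers, such that the basis of each test has symmetric difference at most $9\rho$ with some center. For $i=0$ the centers are arbitrary. For $i\ge1$ they must all be decoded at $\omega$, by $g_{i-1}$-codes, from one list that is cheap of level $i-1$ at $\omega$.

**Proposition 3.4.** For a suitable $\Lambda=TM\phi\exp(O(\rho\log^2n))$, the following holds with probability at least $1-e^{-n}$. If $A$ is an alteration and $(A,b,c)$ is tame, no cheap list of $\rho^2$ tests has $\sigma_{\min}\ge\Lambda$.

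*Proof.* Call the set obtained by fixing all but at most $2\rho^2$ coordinates of $\omega$ a slice. We first count the lists that are cheap somewhere on a given slice.

Once the centers are known, a list can be chosen in $n^{O(\rho^3)}$ ways. At level zero there are $2^{O(nN_0)}=2^{O(\rho^3)}$ choices of centers. At level $i\ge1$, fix the preceding list. The discrete parts of the codes can be chosen in $n^{O(\rho N_i)}\le n^{O(\rho^3)}$ ways. The centers are then determined by the signs of $nN_i$ polynomials of degree $n^{O(1)}$ in
$$2\rho^2+O(N_ig_{i-1}\rho)=O(\rho^3)$$
variables. By Warren's theorem, each level multiplies the count by at most $n^{O(\rho^3)}$. In all there are at most $\exp(O(\rho^3\log^2n))$ lists.

Now suppose a list violates the conclusion, and let $Z$ be the set of altered positions. By (2) and $\|A\|\le nM$, the logarithmic gradients of its values have $\sigma_{\min}\ge\Lambda/(nM)$. By Lemma 2.3(a), their restrictions to some set $Q$ of $\rho^2$ matrix positions have $\sigma_{\min}\ge\Lambda/(n^3M)$.

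Fix $Z$ and $Q$, for which there are $n^{O(\rho^2)}$ choices, and condition on the entries outside $Z\cup Q$. This determines a slice. For each list that is cheap somewhere on it, apply Lemma 3.2 with $\lambda=\Lambda/(2n^3M)$. Here $z$ consists of the entries in $Q\setminus Z$, and $\theta$ consists of $b$, $c$ and the entries in $Z$. We have $q-h\ge\rho^2-2p-2n\ge\rho^2/2$. The total probability is thus at most
$$\exp(O(\rho^3\log^2n))\,(4n^3TM\phi/\Lambda)^{\rho^2/2},$$
which is at most $e^{-n}$ for the stated $\Lambda$. ∎

### 3.5. The number of segments.

Put $\Lambda_1=n^3\Lambda$ and $\Lambda_2=n^5\Lambda_1$. A *bundle* consists of $\rho$ tests of one kind, at bases of one segment, with weights $\alpha_l>0$ such that
$$\sigma_{\min}(\alpha_1y_1,\dots,\alpha_\rho y_\rho)\ge\Lambda_2/n .$$
We associate with it the $n^2\times\rho$ array $G$ whose columns are the matrices of its tests.

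**Lemma 3.5.** Consider a finite family of bundles of one kind. Suppose no $\rho^2$ tests drawn from at most $N_i$ of them have $\sigma_{\min}\ge\Lambda$. Then there is a list of fewer than $\rho^2$ tests, drawn from at most $N_i$ bundles, whose span $\mathcal N$ has the following property. For at least half of the bundles, $P_{\mathcal N}^\perp G$ has fewer than $g_i$ singular values above $\Lambda_1$.

*Proof.* Write $N=N_i$ and $g=g_i$. By Lemma 2.3(b), the tests of any $N$ bundles are within $\rho\Lambda$ of the span of fewer than $\rho^2$ of those tests.

Sample $G_1,\dots,G_N$ independently and uniformly from the family. Put $\mu=N\rho^3\Lambda^2$ and $S=\sum_jG_jG_j^T$. The eigenvalues of $S$ after the first $\rho^2-1$ sum to at most $\mu$, so $\operatorname{tr}S(\mu I+S)^{-1}\le\rho^2$. By symmetry,
$$\mathbb E\operatorname{tr}G_N^T(\mu I+S)^{-1}G_N\le\rho^2/N=g/8 .$$
Fix $G_1,\dots,G_{N-1}$ so that the conditional expectation obeys this bound. Put $\Sigma=\mu I+\sum_{j<N}G_jG_j^T$ and $K=G_N^T\Sigma^{-1}G_N$. The displayed trace equals $\operatorname{tr}K(I+K)^{-1}$. For at least half the choices of $G_N$ it is at most $g/4$, and then fewer than $g$ eigenvalues of $K$ exceed one.

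Take the list supplied by Lemma 2.3(b) for $G_1,\dots,G_{N-1}$. Its span satisfies $\|P_{\mathcal N}^\perp\Sigma^{1/2}\|\le\sqrt{2\mu}\le\Lambda_1$. The result follows from
$$P_{\mathcal N}^\perp G_N=(P_{\mathcal N}^\perp\Sigma^{1/2})(\Sigma^{-1/2}G_N).\qquad∎$$

*Proof of Theorem 2.1(a).* Assume the events of Lemma 3.1 and Proposition 3.4, and fix tame data and a monotone path. Let $\underline x(B)$ be the $\rho$th smallest modulus of a basic variable, and $\underline s(B)$ the $\rho$th smallest modulus of a nonbasic reduced cost. Call a segment of drop $\varepsilon$ *crowded* if one of its bases satisfies
$$\underline x(B)\,\underline s(B)\le\varepsilon\Lambda_2^2. \tag{6}$$

*Uncrowded segments.* Lemma 2.4, with weights $\underline x$ and $\underline s$, gives each such segment a bundle. Keep those of the more frequent kind. We go through the levels $i=0,1,\dots$, maintaining that every list of at most $\rho^2$ tests drawn from at most $N_i$ surviving bundles is cheap of level $i$. This holds for $i=0$, since two bases of one segment have symmetric difference at most $8\rho$.

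At level $i$, Proposition 3.4 allows us to apply Lemma 3.5. We obtain a cheap list with span $\mathcal N$, and we keep the bundles for which the conclusion of the lemma holds. For each of them, the columns of $P_{\mathcal N}^\perp G$ are within $\Lambda_1$ of a space of dimension less than $g_i$. Applying Lemma 2.3(a) to their projections on that space gives a set $E$ as required by Lemma 3.3.

Thus a $g_i$-code decodes a set satisfying (4) at some basis of the segment, with $\alpha$ equal to $\underline x$ or $\underline s$ at that basis. This set differs from that basis in fewer than $\rho$ elements. It is therefore a center for the whole segment, and the induction continues.

At the last level $g_i=1$, so (5) leaves only $n^{O(\rho)}$ centers. Each serves $n^{O(\rho)}$ segments, and we have kept a fraction at least $1/(2\rho)$. Hence there are $n^{O(\rho)}$ uncrowded segments.

*Crowded segments.* In each, choose a basis satisfying (6). Its $\rho$ smallest basic variables form a bundle with all weights equal to $\Lambda_2\underline x(B)$, because the tableau rows contain an identity submatrix. Apply Lemma 3.5 at level zero. For at least half the segments there are $\rho/2$ orthonormal vectors $o$ with $\|P_{\mathcal N}^\perp Go\|\le\Lambda_1$.

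All tests of such a bundle have the same $w=x(B)$, so $Go=w(\sum_lo_ly_l)^T$. Passing to orthonormal combinations of the $y_l$ does not decrease $\sigma_{\min}$. Lemma 3.3 therefore applies with $E=\emptyset$, and a 1-code decodes a set satisfying the first part of (4) with $\alpha=\Lambda_2\underline x(B)$. Repeat this among the survivors for the $\rho$ smallest reduced costs, with $\alpha=\Lambda_2\underline s(B)$.

At least a quarter of the crowded segments remain. Classify them by their two decoded sets and by the dyadic intervals $[x_0,2x_0)$ and $[s_0,2s_0)$ containing $\underline x(B)$ and $\underline s(B)$. By (5) and tameness there are $T^2n^{O(\rho)}$ classes. If $B,B'$ come from one class and $i\in B\setminus B'$, then (4) gives $|x_i(B)|<2\Lambda_2x_0$ and $|s_i(B')|<2\Lambda_2s_0$. Therefore
$$|\operatorname{val}(B)-\operatorname{val}(B')|=\Big|\sum_{i\in B\setminus B'}x_i(B)s_i(B')\Big|\le4n\Lambda_2^2x_0s_0 .$$
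By (6), each segment in the class has drop at least $x_0s_0/\Lambda_2^2$. Different segments occupy nonoverlapping intervals of values, so the class has at most $4n\Lambda_2^4+2$ members.

The length of the path is thus at most $T^2\Lambda_2^4n^{O(\rho)}$, as required. ∎

### 3.6. The lower bound.

*Proof of Theorem 2.1(b).* Let $k=\lfloor\delta\sqrt p\rfloor$ and $B=\{1,\dots,m\}$. With probability tending to one, all entries of $A^0$ have modulus at most $n$ and $\|(A_B^0)^{-1}\|\le n^2$.

In terms of the lower slacks $t_j=\xi_j-\xi_{j-1}/3$, Example 1.1 reads $t\ge0$, $Kt\le\mathbf 1$. Here $K$ is lower triangular, with $K_{jj}=1$ and $K_{ji}=2\cdot3^{i-j}$ for $i<j$. We place $K$ in the tableau at $B$.

Let $X$ consist of the first $k$ rows of $(A_B^0)^{-1}$. By Lemma 2.3(a), $X=X_RW$ for a set $R$ of $k$ columns and a matrix $W$ with entries in $[-1,1]$. For $j\le k$, add
$$W\big(A^0_{\{1,\dots,k\}}Ke_j-A^0e_{m+j}\big)$$
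to the positions $R$ of column $m+j$. Multiplying the new column by $X$ gives $Ke_j$. We have changed $k^2\le p$ entries, each to a number of modulus less than $n^4-1$. Rounding them to multiples of $2^{-L}$ stays within the tolerance of Example 1.1.

Choose $b$ so that the first $k$ basic variables equal one and the others are large enough to stay positive on the cube. Then $x_j=0$ for $j>m+k$ defines a face that is the cube. Choose $c$ to restrict to $-\xi_k$ on it. ∎

## 4. Klee–Minty cubes in unaltered problems.

By [23, Proposition 3.2], Todd's model 1 with $\hat x=\hat s=\mathbf 1$ is equivalent to
$$\max\ \Big(\sum_{i=1}^na_i\Big)^Tz,\qquad a_i^Tz\le1\quad(i\le n), \tag{7}$$
where the $a_i$ are independent standard Gaussian vectors in $\mathbb R^d$. In this section $m,d\ge\delta n$, and constants may depend on the fixed number $\delta>0$.

**Theorem 4.1.** There is $\gamma>0$ such that, with probability tending to one, (7) has a face of dimension $k=\lfloor\gamma n^{1/3}\rfloor$ with the oriented graph of Example 1.1. From the first vertex of this face, Bland's rule takes at least $2^k-1$ pivots.

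We keep exponentially many candidate faces and add constraints one at a time, as is done for perceptrons in [22]. The first lemma shows that enough candidates survive each addition.

Call a finite family of $d\times\ell$ matrices $V_F$ with orthonormal columns *$(\theta,\kappa)$-spread* if, for every subspace $E$ of dimension at most $\kappa d$, the proportion with $\sigma_{\min}(P_E^\perp V_F)<\theta$ is at most $e^{-\kappa d}$. Write $\chi_\ell$ for the length of a standard Gaussian vector in $\mathbb R^\ell$.

**Lemma 4.2.** Given $\theta,\kappa\in(0,1)$, there is $\gamma_0>0$ such that the following holds for large $d$. Let the family be spread and let $R^2\ge\ell$. For each $F$, let $T_F\subset\mathbb R^\ell$ lie in the ball of radius $R$ about $0$ and have volume at least $\nu$. Suppose
$$\epsilon:=R^2\sqrt{\ell/d}\le\gamma_0,\qquad
\pi_0:=\nu(2\pi)^{-\ell/2}e^{-2R^2/\theta^2}\ge e^{-\gamma_0d/\ell}.$$
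Then, with probability at least $1-O(\epsilon)-2\Pr(\chi_\ell>R)$, a standard Gaussian vector $a$ satisfies $V_F^Ta\in T_F$ for a proportion at least $\pi_0/d$ of the family.

*Proof.* Let $\mathcal A$ be the failure event. The average of $\Pr(\mathcal A,\ V_F^Ta\in T_F)$ over $F$ is at most $\pi_0/d$. Keep the members, at least half, for which it is at most $2\pi_0/d$.

We next remove common directions. Put $\lambda=\kappa d/(2\ell)$ and start with $E=\{0\}$. Suppose there are a unit vector $u\perp E$ and a number $t\ge1/(2\lambda)$ such that $\|V_F^Tu\|^2\ge t$ for a proportion greater than $e^{-\lambda t}$ of the current family. Keep only those members, add $u$ to $E$, and repeat.

The numbers $t$ sum to at most $\ell$. So the process stops with $\dim E\le\kappa d$, having kept a proportion at least $e^{-\kappa d/2}$. Discard the members with $\sigma_{\min}(P_E^\perp V_F)<\theta$, which are at most half of those left. A uniformly random survivor then satisfies
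$$\Pr\nolimits_F(\|V_F^Tu\|^2\ge t)\le4e^{-\lambda t}\qquad(t\ge0,\ u\perp E,\ \|u\|=1). \tag{8}$$

Define
$$Z_F=\frac{\mathbf 1\{V_F^Ta\in T_F,\ \|V_F^TP_Ea\|\le R\}}{\Pr(V_F^Ta\in T_F\mid P_Ea)},$$
and let $Z$ be its average over the survivors. The conditional covariance of $V_F^Ta$ lies between $\theta^2I$ and $I$, so $Z_F\le1/\pi_0$. Consequently
$$\mathbb EZ\ge1-\Pr(\chi_\ell>R),\qquad \mathbb E(Z\mathbf 1_{\mathcal A})\le2/d .$$
By the Cauchy–Schwarz inequality on the complement of $\mathcal A$, it remains to show that $\mathbb EZ^2\le1+O(\epsilon)$.

Condition on $P_Ea$. Let $U_F$ be an orthonormal basis of the range of $P_E^\perp V_F$, and put $X=U_F^Ta$. Then $Z_F$ is a function of $X$ supported on $\|X\|\le2R/\theta$. For a second, independent survivor $F'$, put $X'=U_{F'}^Ta$ and $C=U_F^TU_{F'}$. Note that $\|U_F^Tu\|\le\|V_F^Tu\|/\theta$ for $u\perp E$.

By (8) and a $1/2$-net, the proportion of pairs with $\|C\|>1/2$ is at most $4\cdot5^\ell e^{-\lambda\theta^2/16}$. For each such pair $\mathbb EZ_FZ_{F'}\le1/\pi_0$. Together they contribute $O(\epsilon)$ if $\gamma_0$ is small.

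If $\|C\|\le1/2$, the joint Gaussian density of $(X,X')$ divided by the product of its marginals is at most
$$\exp\Big(\operatorname{tr}C^TC+\frac{3R}{\theta}\|CX'\|+\frac{3R}{\theta}\|C^TX\|\Big). \tag{9}$$
We must average (9) over independent pairs $(F,X)$ and $(F',X')$, where $X$ has the Gaussian law weighted by $Z_F$, and likewise $X'$. If $Z_F$ vanishes identically, we may take $X=0$ for an upper bound.

Given $(F',X')$, the second term of the exponent is at most $O(R^2)\|V_F^Tu\|$ for a fixed unit vector $u\perp E$. The third term is symmetric. The first is at most an average of $\ell$ terms of the form $O(\ell)\|V_F^Tu\|^2$. By (8), convexity and Hölder's inequality, the average of (9) is at most $1+O(R^2/\sqrt\lambda+\ell/\lambda)=1+O(\epsilon)$. ∎

Set aside the first $20k$ constraints of (7), and call the others *old*. For a $k$-face $F$ of the old polyhedron, let $V_F$ be an orthonormal basis of its linear span, which has dimension $k+1$.

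**Lemma 4.3.** There are constants $\gamma_1,\theta,\kappa>0$, independent of $\gamma$, such that with probability tending to one the old polyhedron has a family of at least $e^{\gamma_1n}$ faces of dimension $k$ with the following properties.

(a) Each $F$ contains a point $z_F$ with $\|z_F\|\le n$ at which every old constraint not tight on $F$ has slack at least $n^{-7}$. The affine hull of $F$ is at distance $\Omega(1)$ from $0$.

(b) Every subfamily with at least $e^{\gamma_1n/2}$ members is $(\theta,\kappa)$-spread.

*Proof.* We may assume that the matrix of old constraints has norm at most $3\sqrt n$. Since $d-k$ constraints are tight on a $k$-face, the assertion about distance follows.

Let $G$ consist of the first $d-k$ columns of this matrix, and consider the section $\{z:Gz\le\mathbf 1\}$. Almost surely its vertices lie in the relative interiors of distinct $k$-faces. With probability tending to one, $\sigma_{\min}(G)=\Omega(\sqrt n)$.

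We count vertices by neighborliness, as in [10]. Kashin's theorem [13] says that, with probability tending to one, $\|y\|_1\ge\Omega(\sqrt n)\|y\|_2$ throughout a uniformly random subspace of proportional codimension. Applied to $\ker G^T$, it gives $\|y_J\|_1\le\|y_{J^c}\|_1$ on that kernel for all sets $J$ of some size $j=\Omega(n)$.

By Farkas' lemma, each such $J$ admits a point $z$ with $(Gz)_J=\mathbf 1$ and $\|Gz\|_\infty\le1$. Minimize the total slack over the face on which $J$ is tight. This gives a vertex with total slack at most $2n$, and hence with norm at most $n$. The number $N$ of vertices of norm at most $n$ therefore satisfies
$$N\ge\binom{n-20k}{j}\Big/\binom{d-k}{j}=e^{\Omega(n)}.$$

To control slacks, write row $i$ of $G$ as $\varrho u^T$ with $\|u\|=1$, and condition on everything but $\varrho$. Let $N_i(t)$ count the vertices $z$ of the section without constraint $i$ that satisfy $\|z\|\le n$ and $u^Tz\le e^t$. The function $f=\log(1+N_i)$ is nondecreasing with values in $[0,n]$, and $\log\varrho$ has density at most $n$. Hence
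$$\mathbb E\big[f(-\log\varrho)-f(-\log\varrho-n^{-6})\big]\le n^{-4}.$$
With probability at least $1-1/n$, this difference is at most $n^{-2}$ for every $i$. Then at most $(N+1)/n$ of our vertices have a positive slack below $n^{-7}$. The others give (a).

For (b), fix a small $\beta>0$. We claim that for some $\theta_0>0$, with probability tending to one, all the sets
$$S(u,t)=\{i\text{ old}:|a_i^Tu-t|\le\theta_0\},\qquad\|u\|=1,$$
have at most $d+2\beta n$ elements. Given a larger set, move $u$ to a $\theta_0\sqrt\beta/3$-net of the sphere and $t$ to a multiple of $\theta_0$. All but $\beta n$ of its indices still satisfy the inequality with $3\theta_0$ in place of $\theta_0$. The probability of this is at most
$$O(n/\theta_0)\,\big(9/(\theta_0\sqrt\beta)\big)^d\,2^n(3\theta_0)^{d+\beta n},$$
which tends to zero for small $\theta_0$.

Put $\theta=\theta_0\sqrt\beta/18$. Suppose a unit vector $u$ in the span of $F$ is within $\theta$ of a subspace $E$. The numbers $a_i^Tu$ have a common value $t$ on the $d-k$ constraints tight on $F$. Choose $u'$ in a fixed $\theta$-net of the unit sphere of $E$ with $\|u-u'\|\le3\theta$, and let $t'$ be a multiple of $\theta_0$ nearest to $t$.

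All but $\beta n$ of the tight constraints lie in $S(u',t')$. By the claim, the tight set and $S(u',t')$ differ in at most $5\beta n$ elements. If $\dim E\le\kappa d$, the number of such faces is therefore at most
$$O(n)(3/\theta)^{\kappa d}\sum_{j\le5\beta n}\binom nj .$$
Choosing first $\beta$ and then $\kappa\le\gamma_1/4$ small makes this at most $e^{\gamma_1n/4}$. This proves (b). ∎

*Proof of Theorem 4.1.* Start with the family of Lemma 4.3. Arrange the reserved constraints in $10k$ consecutive pairs
$$a=(g+g')/\sqrt2,\qquad a'=(g-g')/\sqrt2,$$
where all the $g$ and $g'$ are independent standard Gaussian vectors. The objective does not depend on the $g'$.

We reveal these $20k$ vectors one at a time, each time keeping a proportion $e^{-O(k^2)}$ of the faces. For small $\gamma$ the family always has at least $e^{\gamma_1n/2}$ members, so it stays spread. So does the family of unit vectors $\bar z_F=z_F/\|z_F\|$. Applied to these vectors, with $\ell=1$, $R=\log n$ and a fixed target interval, Lemma 4.2 keeps a proportion $e^{-O(\log^2n)}$ and fails with probability $o(1/k)$.

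First reveal the vectors $g$. For each, keep the faces with
$$g^T\bar z_F\in[-3,-2],\qquad\|V_F^Tg\|\le4\sqrt k .$$
By Markov's inequality, the second condition excludes a proportion at most $e^{-k}$, except with probability $e^{-k}$.

The objective is now known, and almost surely it is nonconstant on each face. Parametrize the affine hull of $F$ by $z=z_F+n^{-10}O_F\xi$. Here $O_F$ has orthonormal columns, the last of which points along the projected objective.

Let $h(\xi)\le0$ be a constraint of Example 1.1. The requirement that $a^Tz-1=n^{-12}h(\xi)$ on this affine hull determines $V_F^Ta$. By Lemma 4.3(a), the vector so determined has norm $O(1)$. If $V_F^Ta$ is within $n^{-14}10^{-k}$ of it, then $a$ induces the constraint within the tolerance of Example 1.1. For $V_F^Tg'$ this is a target of volume $e^{-O(k^2)}$ inside the ball of radius $5\sqrt k$. For small $\gamma$, Lemma 4.2 shows that a proportion $e^{-O(k^2)}$ of the targets is hit with probability at least $1/2$.

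Reveal the vectors $g'$ in order, aiming each time at the first cube constraint not yet obtained. On success, keep the faces whose targets are hit. They satisfy $a'^Tz_F=\sqrt2\,g^Tz_F-a^Tz_F\le0$. On failure, or once all $2k$ constraints are obtained, keep instead the faces with $|g'^T\bar z_F|\le1$. They satisfy $a^Tz_F\le0$ and $a'^Tz_F\le0$.

With probability tending to one, there are $2k$ successes, no one-dimensional application of Lemma 4.2 fails, and all $\|a_i\|\le n$. In a surviving face the successful constraints cut out a cube within distance $n^{-9}$ of $z_F$. Every other constraint not tight on $F$ is slack there, so this cube is a face of (7).

The constraints of the cube precede the old ones and occur in the order of Example 1.1. Bland's rule therefore follows the Gray code. ∎

## 5. Arbitrary matrices with random bounds and costs.

Model A requires a dense random matrix. We now leave the matrix alone and randomize the other part of Todd's data. Moving $\hat x$ is equivalent to moving the lower bounds of the variables, so this is the kind of bound and cost perturbation used by solvers [4].

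**Model B.** The matrix $A$ is any fixed matrix of rank $m$. We set $b=A\hat x$ and $c=\hat s$, where the $2n$ coordinates of $\hat x$ and $\hat s$ are independent with densities at most $\phi$.

**Theorem 5.1.** Let $k=\min(m,d)$. In model B, with probability at least $1-n^{-k}$, every monotone path has length at most $(1+\phi^2\Delta)\,n^{O(\sqrt k)}$, where $\Delta$ is its total decrease in objective value.

*Proof.* Take $\rho=\lceil\sqrt k\rceil$, and suppose a segment has drop less than $\lambda^{-2}$. Lemma 2.4 with unit weights gives $\rho$ tests of one kind whose vectors $y$ have $\sigma_{\min}\ge\lambda/\sqrt\rho$. Suppose they are primal. Since $x_i(B)=\tau^T\hat x$, each satisfies $y^T\hat x=1$. The projection of $\hat x$ on their span therefore has length at most $\rho/\lambda$.

This span is one of $\binom nm n^{O(\rho^2)}=n^{O(\rho^2)}$ subspaces determined by $A$. An orthonormal basis of any such subspace has a minor of order $\rho$ with modulus at least $n^{-\rho/2}$. Conditioning on the other coordinates of $\hat x$ shows that the projection is this short with probability at most $(2\rho\sqrt n\,\phi/\lambda)^\rho$. The dual case is the same, since $s_j(B)=u^T\hat s$.

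For a suitable $\lambda=\phi n^{O(\rho)}$, it follows that with the stated probability all segments have drop at least $\lambda^{-2}$. There are then at most $\lambda^2\Delta$ of them. ∎

**Theorem 5.2.** For every large $k$ there are a matrix with $n=2m=14k^2+2k$ and two nominal vectors with the following property. Whenever $\hat x,\hat s$ are within $1/100$ of the nominal vectors in every coordinate, the objective has range $O(n)$ on the feasible region, and that region has a path of $2^k-1$ improving edges.

*Proof.* We describe the null space of $A$ by parameters $\xi_j$ and $t_{jl}$, for $1\le j\le k$ and $1\le l\le7k$. Put $\beta=2/3$ and $\xi_0=0$. The coordinates are as follows.

| Coordinate of $x-\hat x$ | Nominal $\hat x$ | Nominal $\hat s$ |
|---|---|---|
| $\xi_j-\xi_{j-1}/3$ | $0$ | $0$ |
| $-\xi_j-\xi_{j-1}/3$ | $1$ | $0$ |
| $t_{jl}+\beta^l\xi_j/2$ | $1$ | $1$ |
| $-t_{jl}+\beta^l\xi_j/2$ | $1$ | $-1$ |

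All feasible coordinates are $O(1)$, which bounds the objective range. For each $(j,l)$, set one of the last two variables to zero. The other equals $\beta^l\xi_j$ plus a constant near $2$, so it stays positive. The resulting face is the cube of Example 1.1 with perturbed right-hand sides.

On this face the cost of $\xi_j$ is $r_j+\sum_l\beta^lq_{jl}$, where $|r_j|\le0.03$ and $|q_{jl}|\in[0.99,1.01]$. The choice of face sets the sign of each $q_{jl}$ independently. Aim at cost $-1/2$ for $j=k$ and cost $0$ otherwise, choosing each sign opposite to the current error. By induction the error after step $l$ is at most $1.01\beta^l$. Since $\beta^7<0.06$, the final objective is, up to scale, within the tolerance of Example 1.1. ∎

With uniform perturbations in this example, $\phi=50$ and $\Delta=O(n)$. The logarithm of the length of the longest edge path then lies, with high probability, between $\Omega(\sqrt n)$ and $O(\sqrt n\log n)$.
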